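# Sharp Identification from a Single Sparse Network in Strategic Network Formation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what one large pairwise stable network reveals about strategic complementarities when the researcher leaves equilibrium selection unrestricted. The surplus of a link may depend on any statistic of the short paths between its endpoints. Average degree may grow at almost any polynomial rate at which most pairs have no such path. Up to boundary cases, the sharp identified set is given by finitely many explicit restrictions on subgraph counts, and computing it does not require solving the game. Sharpness holds in total variation. If the data come from a decentralized selection, such as the least equilibrium, then every parameter that satisfies the restrictions strictly can asymptotically reproduce the law of the entire network. We also construct a confidence set that is valid in finite samples and shrinks to the identified set. For the number of common friends, the endpoints of this set differ by a factor of less than three.

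## 1 Introduction

People link more readily when they have friends in common, and firms when a short chain of partners connects them. Such complementarities are hard to measure because they generate multiple equilibria. Three links may each be worthwhile only if the other two exist, so that the triangle and its absence are both stable. A large network contains many such groups, and the researcher usually sees one network without knowing how it was selected.

Gao and Li (2026) show that valid inference is nonetheless possible. Their bounding-by-$c$ inequalities compare links with shocks one dyad at a time, and yield finite-sample confidence sets under any selection. They leave open how much of the information in the network these inequalities use. They also doubt that a sharp answer is feasible, because it seems to require solving the game over all graphs.

This paper gives the sharp answer for a broad class of sparse networks. The model is
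$$Y_{ij}=\mathbf 1\{\log\rho+Z_{ij}'\beta_0+X_{ij}'\gamma_0\ge\varepsilon_{ij}\},$$
with discrete covariates, logistic shocks and complementary links. The vector $X_{ij}$ is any statistic of the paths from $i$ to $j$ that the link $ij$ would close into cycles of length at most $\ell$. Average degree is of order $n^\kappa$, with $0<\kappa<1/(\ell-1)$. For common friends, $\ell=3$ and the range is $\kappa<1/2$. For comparison, the six Twitch networks studied by Gao and Li have average degrees between $n^{0.25}$ and $n^{0.47}$.

The restrictions are simple. A small subgraph must appear if its links can be added one at a time, each profitable when added. It can appear on its own only if each link is profitable once all the others are present. This bounds its frequency from both sides. When the exogenous index is restricted and $\kappa>1/(2\ell-1)$, link frequencies supply one further linear system.

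Our main result is that nothing else in the network is informative. Suppose the data come from a selection that treats separate groups of interacting links independently, and take any $\gamma$ that satisfies the restrictions strictly. We construct a selection at $\gamma$ whose network is within $o(1)$ of the observed one in total variation. No statistic, local or global, can then tell the two apart. We also give a finite-sample confidence set that eventually excludes every value violating the restrictions.

In the leading case the answer is a formula. Let $X_{ij}$ count common friends and leave homophily unrestricted. Let $\tau$ be the number of triangles divided by the number that independent links would produce. If the data come from the least equilibrium, the sharp identified set is
$$\Big[\tfrac13\log\tau,\ \log\tfrac{\tau+2}{3}\Big].$$
In the same setting the dyad-level inequalities exclude no value of $\gamma\ge0$.

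The difficulty is that matching subgraph counts does not by itself match laws. Neighboring subgraphs interact, and small discrepancies accumulate over polynomially many of them. We leave a small share of the choices between equilibria open, and show that the freedom gained outweighs the accumulated discrepancy for every possible test at once.

### Related Literature

Bounding an outcome's probability by the probabilities that it is an equilibrium and that it is the only one goes back to Tamer (2003) and Ciliberto and Tamer (2009). Sheng (2020) applies this idea to subnetworks, and Miyauchi (2016) uses extremal equilibria. Our two-sided bounds are of this type, written realization by realization as in Gao and Li (2026). Such bounds are generally not sharp, and the sharp characterizations of Beresteanu, Molchanov and Molinari (2011) and Galichon and Henry (2011) use the whole equilibrium correspondence. What is new here is a finite list of restrictions that is sharp for the full law of one large network.

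For a single network, de Paula, Richards-Shubik and Tamer (2018) study shares of local network types under bounded degree, and Menzel (2026) derives a many-agent limit. Leung and Moon (2026) prove a central limit theorem under decentralized selection. We borrow that notion only to describe the data in the sharpness theorem. Our confidence set does not assume it. Gao, Li and Xu (2026) use subnetworks to remove fixed effects, and Pelican and Graham (2022) test for the absence of interaction. Chandrasekhar and Jackson (2016) estimate models in which subgraphs are generated directly. Li and Henry (2026) and Kaido and Zhang (2025) give finite-sample inference for general incomplete models, using the equilibrium correspondence.

The sharpness proof combines the duality of Strassen (1965) and Artstein (1983) with a comparison of derivatives in the spirit of Aizenman and Grimmett (1991). Extension counts like those we use were studied by Spencer (1990). Heckel (2018) and Bresler, Guo and Polyanskiy (2023) construct different couplings for random graphs with triangles.

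Section 2 presents the model and the identified set, Section 3 the confidence set, and Section 4 closed forms. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and Identification

### 2.1 Model Setup and Assumptions

There are $n$ agents with types in a finite set, and we condition on the types throughout. A graph $y$ is a set of dyads. We write $|y|$ for its number of links and $v(y)$ for the number of agents they touch.

A *cell* is an unordered pair of types. With discrete types, a linear exogenous index is a vector $\beta$ of cell effects in a linear subspace $\mathcal B$. Cell effects are *unrestricted* if $\mathcal B$ is the whole space. Writing $\beta_e$ for the effect of the cell of dyad $e$, the model is
$$Y_e=\mathbf 1\{\log\rho+\beta_e+\phi_e(Y)'\gamma\ge\varepsilon_e\}\quad\text{for all } e.\tag{1}$$
The constant $\rho$ normalizes the intercept. A solution of (1) is an *equilibrium*, that is, a pairwise stable network with transfers. A *selection* picks an equilibrium as a function of all shocks and of independent randomization.

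Fix $\ell\ge3$ and call a cycle *short* if it has at most $\ell$ links. For $e=ij$, let $y[e]$ be the union of the paths in $y$ from $i$ to $j$ with between $2$ and $\ell-1$ links.

**Assumption 1 (Short-Path Statistics).** The vector $\phi_e(y)$ is a known function of $(e,y[e])$. It does not depend on $n$, is invariant under type-preserving relabeling, and is zero when $y[e]$ is empty.

Examples are raw or capped numbers of common friends, numbers of longer paths, indicators of network distance, and interactions of these with types.

Call $\gamma$ *complementary* if $\phi_e(y)'\gamma$ is nondecreasing in $y$. Call it *strictly complementary* if, in addition, $\phi_e(y)'\gamma>0$ whenever $y[e]$ is nonempty. For complementary $\gamma$, iterating best responses from the empty graph produces the least equilibrium.

**Assumption 2 (Shocks and Parameters).** Given the types, the $\varepsilon_e$ are i.i.d. with standard logistic CDF $\Lambda$. The parameter space is $\Theta=\{\beta\in\mathcal B:\|\beta\|_\infty\le B\}\times\Gamma$, where $\Gamma$ is a compact set of complementary vectors. The observed $Y$ is an equilibrium at $\theta_0=(\beta_0,\gamma_0)\in\Theta$, and $\|\beta_0\|_\infty<B$.

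### 2.2 The Subgraph Inequalities

Put $u_e=\exp(\varepsilon_e-\beta_e)/\rho$, so that (1) reads $Y_e=\mathbf 1\{u_e\le\exp(\phi_e(Y)'\gamma)\}$. A dyad is *strong* if $u_e\le1$ and *weak* otherwise.

Join two links of a graph whenever one of its short cycles contains both. The resulting connected sets of links are the graph's *clusters*. A *motif* is a graph with exactly one cluster, and it is *trivial* if it is a single link. For $\ell=3$, the nontrivial motifs are triangles glued along links. The *shape* $H$ of a motif is its class under type-preserving relabeling. We identify the shape of a single link with its cell $c$.

A motif $h$ is *sustainable* if
$$u_e\le\exp(\phi_e(h)'\gamma)\quad\text{for all } e\in h.\tag{2}$$
It is *compulsory* if its links can be ordered $e_1,e_2,\dots$ so that
$$u_{e_k}\le\exp\big(\phi_{e_k}(\{e_1,\dots,e_{k-1}\})'\gamma\big)\quad\text{for all } k.\tag{3}$$
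A compulsory motif is sustainable. A motif that is sustainable but not compulsory is *optional*. A sustainable cycle is optional exactly when it has at least two weak dyads.

We use three observed counts:

- $S_H$ is the number of subgraphs of $Y$ with shape $H$.
- $N_H$ is the number of clusters of $Y$ with shape $H$.
- $V$ is the number of links whose cluster in $Y$ is neither trivial nor an $\ell$-cycle.

We compare them with counts that depend only on the shocks:

- $\overline R_H$ and $\underline R_H$ are the numbers of sustainable and compulsory motifs of shape $H$. For a cell $c$, both equal the number $R_c$ of strong dyads.
- $R_a$ is the number of sustainable $\ell$-cycles of class $a$. A *class* $a=(C,W)$ records, up to relabeling, the cycle $C$ and its set $W$ of weak dyads.

**Lemma 1 (Subgraph Sandwich).** *For complementary $\gamma$, every equilibrium satisfies*
$$N_H\le\overline R_H,\qquad \underline R_H\le S_H\qquad\text{for all } H.\tag{4}$$
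*Moreover, there are numbers $n_a\in[0,R_a]$ such that, for every $\ell$-cycle shape $C$ and cell $c$,*
$$\begin{gathered}\sum_{a=(C,\cdot)}n_a=N_C,\qquad R_a-n_a\le S_C-N_C\ \text{ for } a=(C,W) \text{ with } |W|\le1,\\ 0\le S_c-R_c-\sum_{a=(C,W)}n_a\,|W\cap c|\le V.\end{gathered}\tag{5}$$

These relations hold at every size and density, and under every selection.

### 2.3 Sharp Identification under Large-Network Asymptotics

Let $\chi(y)=v(y)-(1-\kappa)|y|$. A random graph of density $n^{\kappa-1}$ has on average of order $n^{\chi(y)}$ copies of $y$.

**Assumption 3 (Density).** The share of each type $z$ converges to $\pi_z>0$. We have $\rho=n^{\kappa-1}$ with $0<\kappa<1/(\ell-1)$, and no motif has $\chi=0$.

The last condition excludes only a countable set of exponents. Define
$$d=n\rho,\qquad\lambda=d^{\ell-1}/n,\qquad\kappa^*=1/(2\ell-1),\qquad\mathcal H=\{H:\chi(H)>0\}.$$
Here $\lambda\to0$ is the order of the share of pairs joined by a short path. The family $\mathcal H$ contains all links and short cycles. Assumption 3 excludes $\kappa=\kappa^*$, at which two $\ell$-cycles sharing one link have $\chi=0$.

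#### Sparse and Decentralized Selections

For a constant $b$, let $G=\{e:\varepsilon_e\le\log\rho+b\}$ be the graph of potential links.

**Lemma 2 (Small Clusters).** *The family $\mathcal H$ is finite. There is a constant $m_0\ge\max_{H\in\mathcal H}|H|$, not depending on $b$, such that with probability tending to one all clusters of $G$ have shapes in $\mathcal H$ and $|G[e]|\le m_0$ for all dyads $e$.*

Fix $b\ge B+\max\{\phi_e(y)'\gamma:\gamma\in\Gamma,\ |y[e]|\le m_0\}$. A *local equilibrium* on a motif $h$ is a subgraph of $h$ that satisfies (1) at every $e\in h$.

On the event in Lemma 2, a subgraph of $G$ is an equilibrium if and only if it restricts to a local equilibrium on each cluster of $G$. Indeed, dyads outside $G$ do not want to link, and for $e\in G$ the graph $G[e]$ lies in the cluster of $e$.

**Definition 1.** A selection is *sparse* if $P(Y\subseteq G)\to1$ for some such $b$. It is *decentralized* if, with probability tending to one, $Y$ is a union of local equilibria drawn independently on the clusters of $G$ by a fixed rule. The rule may use the cluster, its types and its shocks $u_e$, but not $n$ or the agents' labels.

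If $\phi$ is bounded, every selection is sparse. The least equilibrium is decentralized. So are the greatest equilibrium contained in $G$ and a uniform draw from the equilibria contained in $G$.

Define $\hat\beta_c$ by equating $\Lambda(\log\rho+\hat\beta_c)$ to the link frequency in cell $c$. Let
$$M_H(\beta)=\sum_{h\text{ of shape }H}\ \prod_{e\in h}\rho\exp(\beta_e),\qquad\hat\tau_H=S_H/M_H(\hat\beta).$$
Thus $\hat\tau_H$ compares the count of $H$ with what independent links would produce. We say that *frequencies converge* if there are constants $\tau_H$ and $\psi^0$ such that $\hat\tau_H\to_p\tau_H$ for all $H\in\mathcal H$ and, when $\kappa>\kappa^*$, also $(\hat\beta-\beta_0)/\lambda\to_p\psi^0$. We use $\psi^0$ only modulo $\mathcal B$, and that part is observable.

**Lemma 3 (Convergence of Frequencies).** *Under Assumptions 1–3, the frequencies of a decentralized selection converge.*

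#### The Identified Set

Let $U_H(\gamma)$ and $L_H(\gamma)$ be the Lebesgue measures of the sets of $u\in(0,\infty)^{|H|}$ that satisfy (2) and (3), respectively. Then
$$U_H(\gamma)=\exp\Big(\sum_{e\in H}\phi_e(H)'\gamma\Big),$$
and $L_H(\gamma)$ is the volume of a union of boxes, one for each ordering of the links. Both are continuous in $\gamma$.

For an $\ell$-cycle, the shocks in class $(C,W)$ form a box of volume
$$x_{C,W}(\gamma)=\prod_{e\in W}\big(\exp(\phi_e(C)'\gamma)-1\big).$$
A *profile* $s$ gives the share $s_{C,W}\in[0,1]$ of each class that forms, with $s_{C,W}=1$ when $|W|\le1$. It is *interior* if all other shares lie in $(0,1)$. For a cell $c=\{z_1,z_2\}$, set
$$\psi_c(\gamma,s)=\sum_{z_3,\dots,z_\ell}\pi_{z_3}\cdots\pi_{z_\ell}\exp\Big(\sum_{e'\in C\setminus e}\beta_{0,e'}\Big)\sum_{W\subseteq C:\,e\in W}s_{C,W}\,x_{C,W}(\gamma).$$
In each term, $C$ is a cycle with consecutive types $z_1,\dots,z_\ell$, and $e$ joins its first two agents. To first order, $\lambda\psi_c$ is the share of links in cell $c$ that are weak.

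**Definition 2.** The set $\Gamma_I$ consists of the $\gamma\in\Gamma$ that satisfy the following conditions.

(a) $L_H(\gamma)\le\tau_H\le U_H(\gamma)$ for every nontrivial $H\in\mathcal H$.

(b) If $\kappa>\kappa^*$, some profile $s$ solves the linear system
$$\sum_{W\subseteq C}s_{C,W}\,x_{C,W}(\gamma)=\tau_C\ \text{ for all $\ell$-cycles } C,\qquad\psi(\gamma,s)-\psi^0\in\mathcal B.$$

The set $\Gamma_I^\circ$ consists of the strictly complementary $\gamma\in\Gamma$ that satisfy (a) with strict inequalities and (b) with an interior profile.

**Theorem 1 (Sharp Identified Set).** *Suppose Assumptions 1–3 hold.*

*(i) Let the selection be sparse, with convergent frequencies. Then $\gamma_0\in\Gamma_I$. For each $\gamma\in\Gamma\setminus\Gamma_I$ there are sets of networks $\mathcal A_n$ with $P(Y\in\mathcal A_n)\to1$ whose probability under $(\beta,\gamma)$ tends to zero, uniformly over $\beta$ and over all selections.*

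*(ii) Let the selection be decentralized, and let $\gamma\in\Gamma_I^\circ$. There are $\beta_n\in\mathcal B$ with $\beta_n=\beta_0+O(\lambda)$, and selections $Y'$ at $(\beta_n,\gamma)$, such that the total variation distance between the laws of $Y$ and $Y'$ tends to zero.*

Three comments are in order.

First, the theorem leaves only boundary cases undecided. If cell effects are unrestricted, (b) follows from (a) by taking $s_{C,W}$ constant over $|W|\ge2$. In that case, and also when $\kappa<\kappa^*$, each ray of strictly complementary vectors contains at most two undecided points. This is because $L_H$ and $U_H$ increase strictly along such rays (see the proof of Corollary 1).

Second, restrictions on the exogenous index carry no information about $\gamma$ when $\kappa<\kappa^*$. For common friends, they start to matter at average degree $n^{1/5}$.

Third, part (ii) needs some condition on the true selection. Suppose the least equilibrium is played within one half of the agents and the greatest within the other. Applying (a) to each half then pins down a scalar $\gamma$. However, any set $\Gamma_I$ that arises in part (i) also arises from a decentralized selection at $\theta_0$, namely one that forms optional motifs with the matching probabilities. No improvement is therefore possible uniformly over the selections with given frequencies.

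## 3 Finite-Sample Inference in a Single Network

Choose a finite list of shapes that includes all links and $\ell$-cycles. Let $R(\theta)$ be the vector of the corresponding shock counts $\overline R_H,\underline R_H,R_a$, and let $\mu(\theta)$ be its mean. Let $\mathcal P(Y)$ be the polyhedron of real vectors $r$ that satisfy (4) and (5), for some real $(n_a)$, when substituted for $R$. Define the test statistic and the control statistic
$$\widehat Q_n(\theta)=\min_{r\in\mathcal P(Y)}\max_k\frac{|r_k-\mu_k(\theta)|}{\sqrt{1+\mu_k(\theta)}},\qquad T_n(\theta)=\max_k\frac{|R_k(\theta)-\mu_k(\theta)|}{\sqrt{1+\mu_k(\theta)}}.$$
The first is the value of a linear program whose size does not depend on $n$. The second depends only on i.i.d. shocks, so it can be simulated without computing an equilibrium.

Let $q_n(\theta)$ be the $1-\alpha$ quantile of $T_n(\theta)$, and set
$$\widehat{\mathcal C}_n=\{\theta\in\Theta:\widehat Q_n(\theta)\le q_n(\theta)\}.$$

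**Theorem 2 (Valid and Sharp Confidence Set).** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $n$, $\rho$ and selection, $P(\theta_0\in\widehat{\mathcal C}_n)\ge1-\alpha$.*

*Suppose also that Assumption 3 holds and that the list contains $\mathcal H$.*

*(ii) Under any sparse selection, uniformly over $\theta\in\widehat{\mathcal C}_n$ and $H\in\mathcal H$,*
$$\beta=\beta_0+o_p(1),\qquad L_H(\gamma)-o_p(1)\le\hat\tau_H\le U_H(\gamma)+o_p(1).$$
*If frequencies converge, then $\sup_{\theta\in\widehat{\mathcal C}_n}\operatorname{dist}(\gamma,\Gamma_I)\to_p0$.*

*(iii) Let the selection be decentralized. Any confidence set for $\gamma$ that has coverage $1-\alpha$ under all parameters and selections contains each point of $\Gamma_I^\circ$ with probability at least $1-\alpha-o(1)$.*

Part (i) remains true if $q_n(\theta)$ is replaced by the usual Monte Carlo order statistic (Dufour, 2006).

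**Remark 1 (Dyad-Level Inequalities).** Within a cell, let $\hat p_L(t)$ be the share of dyads that are linked and have index at most $t$. Let $\hat p_U(t)$ be one minus the share that are unlinked and have index at least $t$. Gao and Li test $\hat p_L(t)\le\Lambda(t)\le\hat p_U(t)$. Suppose cell effects are unrestricted and the selection is sparse. With probability tending to one, these inequalities hold at $(\hat\beta,\gamma)$ for every $\gamma\in\Gamma$.

To see this, put $t_0=\log\rho+\hat\beta_c$. All indices lie in $[t_0,t_0+b]$, and only a share $O_p(\lambda)$ exceeds $t_0$. Hence $\hat p_L(t)\le\Lambda(t_0)\mathbf 1\{t\ge t_0\}\le\Lambda(t)$. Also $\hat p_U(t)$ equals $\Lambda(t_0)$ for $t\le t_0$ and equals one for $t>t_0+b$. In between, it is $1-o_p(1)$ while $\Lambda(t)=o_p(1)$.

## 4 Common Friends and Path Counts

Let $\phi_e$ list the numbers of paths with $2,\dots,\ell-1$ links between the endpoints of $e$. Write $\gamma_k\ge0$ for the coefficient on the paths that $e$ closes into $k$-cycles. For a $k$-cycle,
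$$L=1+k(\mathrm e^{\gamma_k}-1),\qquad U=\mathrm e^{k\gamma_k}.$$
The family $\mathcal H$ grows without bound as $\kappa$ approaches $1/(\ell-1)$. Under the two extremal selections, however, only the cycles matter.

**Corollary 1 (Closed Form).** *Suppose Assumptions 1–3 hold, every $\gamma_{0,k}$ is positive, and either cell effects are unrestricted or $\kappa<\kappa^*$. Let $Y$ be the least equilibrium, or the greatest equilibrium contained in $G$. Then all $k$-cycle shapes have the same frequency $\tau_k$, and*
$$\Gamma_I=\Gamma\cap\prod_{k=3}^{\ell}\Big[\frac{\log\tau_k}{k},\ \log\Big(1+\frac{\tau_k-1}{k}\Big)\Big].$$
*The box has nonempty interior, and every point of $\Gamma$ in its interior belongs to $\Gamma_I^\circ$.*

For common friends, the least equilibrium gives the interval $[\frac13\log(3\mathrm e^{\gamma_0}-2),\gamma_0]$. At $\gamma_0=0.1$, $0.5$ and $1$ this is about $[0.091,0.1]$, $[0.36,0.5]$ and $[0.61,1]$. The coefficient therefore cannot be estimated consistently without restricting selection.

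The loss is bounded, however. Take the raw or capped number of common friends, with $\gamma_0>0$ and any sparse selection whose frequencies converge. Every triangle frequency has $\tau\ge3\mathrm e^{\gamma_0}-2>1$, and $\Gamma_I\subseteq[\frac13\log\tau,\log\frac{\tau+2}{3}]$. So zero is always excluded, and the largest point of $\Gamma_I$ is less than three times the smallest.

## 5 Conclusion

In sparse networks with complementarities along short paths, sharp identification does not require solving the game. Finitely many subgraph counts exhaust what can be learned robustly about the strategic coefficients, and a finite-sample confidence set recovers that information.

The analysis does not cover the density at which a positive share of pairs has a short path. Nor does it cover statistics such as degrees or centralities, which do not vanish for distant pairs. In both cases subgraphs of different sizes affect each other's frequencies at first order, and we do not know the sharp set.

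## Appendix: Proofs

Throughout, $\zeta=\max(\lambda,1/d)$, $p=\Lambda(\log\rho+b)$ and $w=p/(1-p)=\rho\exp(b)$. The links of $G$ are independent with probability $p$. The density of $u_e$ is
$$\rho\exp(\beta_e)\big(1+\rho\exp(\beta_e)u\big)^{-2}=\rho\exp(\beta_e)(1+O(\rho))\tag{6}$$
on bounded sets. Given $G$, the $u_e$ with $e\in G$ are independent, with density $\exp(\beta_e-b)(1+O(\rho))$ on $(0,\exp(b-\beta_e)]$.

### A.1 Counting

**Proof of Lemma 1.** If $h$ is a cluster of $Y$, then $Y[e]=h[e]$ for $e\in h$, so $h$ is sustainable. If $h$ is compulsory, induction along the ordering in (3) and complementarity give $h\subseteq Y$. This proves (4).

Let $n_a$ count the sustainable cycles of class $a$ that are clusters of $Y$. The equality in (5) holds because clusters are sustainable. Cycles with $|W|\le1$ are compulsory, so those that are not clusters are counted in $S_C-N_C$. Finally, every strong dyad is linked, and every weak link lies in a nontrivial cluster. ∎

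**Lemma 4 (Growth).** *Let $C$ be a motif and $\emptyset\ne J\subsetneq C$. Then $n^{\chi(C)-\chi(J)}\le\lambda$. The bound improves to $\lambda\zeta$ unless $J$ is a motif and $C$ is the union of $J$ and an $\ell$-cycle that shares one link with $J$.*

*Proof.* Some short cycle $Q\subseteq C$ has links both inside and outside $J$. Cutting $Q\setminus J$ at the agents of $J$ splits it into paths. A path with $k\le\ell-1$ links adds $k-1$ agents, so it multiplies $n^\chi$ by $d^k/n$. This factor is $\lambda$ if $k=\ell-1$ and at most $\lambda/d$ otherwise. Add $Q$ to $J$ and repeat until $C$ is reached.

The total factor is at most $\lambda$. It is at most $\lambda\zeta$ unless a single path with $\ell-1$ links is added. In that case the inner agents of the path have degree two in $C$, so $Q$ is the only short cycle that meets the path. Since $Q$ contains just one link of $J$, removing the path leaves a motif. ∎

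In particular, every motif contained in a member of $\mathcal H$ belongs to $\mathcal H$.

**Proof of Lemma 2.** Grow a motif from one of its links by adding short cycles as above. Each intermediate graph is a motif. Each step adds fewer than $\ell$ links and multiplies $n^\chi$ by at most $\lambda$. Hence $\mathcal H$ is finite.

A motif outside $\mathcal H$ contains a motif of bounded size with $\chi<0$. By Markov's inequality, $G$ contains no such motif with probability tending to one.

The graph $G[e]\cup e$ is a motif. If $|G[e]|>m_0$, growing it from $e$ gives a motif of bounded size after at least $m_0/\ell$ steps, with all links other than $e$ in $G$. The expected number of these is $O(n^2\lambda^{m_0/\ell})$, which tends to zero for large $m_0$. ∎

**Lemma 5 (Moments).** *(i) Uniformly over $\Theta$, each shock count has variance at most a constant times its mean, and so does the number of copies of $H$ in $G$. Moreover,*
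$$E\overline R_H=M_H(\beta)(U_H(\gamma)+o(1)),\qquad E\underline R_H=M_H(\beta)(L_H(\gamma)+o(1)).$$
*(ii) The number of copies of $H$ in $G$ that are not clusters of $G$ is $O_p(\lambda n^{\chi(H)})$. Under a sparse selection, $S_H-N_H=O_p(\lambda n^{\chi(H)})$ and $V=o_p(d^\ell)$.*

*Proof.* The means follow from (6). Each count is a sum of indicators $I_h$, where $I_h$ depends only on the shocks on $h$ and requires all those $u_e$ to be bounded. Its variance is therefore at most
$$\sum_hEI_h\sum_{h':\,h'\cap h\ne\emptyset}O(\rho^{|h'\setminus h|}).$$
The inner sum is of order at most $\sum_{\emptyset\ne J\subseteq H}n^{\chi(H)-\chi(J)}$, which is $O(1)$ by Lemma 4.

A copy of $H$ that is not a cluster of $G$ extends in $G$ by one short cycle. Lemma 4 and Markov's inequality give the first claim in (ii). If $Y\subseteq G$, a cluster of $G$ contained in $Y$ is a cluster of $Y$, which gives the second claim. A link counted in $V$ lies on a cycle shorter than $\ell$ or on an $\ell$-cycle that is not a cluster. Hence $V=O_p(d^{\ell-1}+\lambda d^\ell)$. ∎

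**Proof of Lemma 3.** Let $\tau_H$ be the integral over $u$ of the probability that the rule forms all of $H$. Let $s^0_{C,W}$ be the average of that probability over the box of class $(C,W)$, set to one if the box is null.

By Lemma 5, the number of clusters of $G$ with shape $H\in\mathcal H$ is $1+o_p(1)$ times the expected number of copies. Given $G$, each such cluster $h$ forms in full independently, with probability
$$\tau_H\prod_{e\in h}\exp(\beta_{0,e}-b)+o(1).\tag{7}$$
Other copies are negligible by Lemma 5(ii). Thus $S_H/M_H(\beta_0)\to_p\tau_H$. Trivial shapes have $\tau_H=1$, so $\hat\beta\to_p\beta_0$ and $\hat\tau_H\to_p\tau_H$.

Let $m_c$ be the number of dyads in cell $c$. The same argument, applied to each class of $\ell$-cycles, shows that the cell has $m_c\rho\exp(\beta_{0,c})\lambda(\psi_c(\gamma_0,s^0)+o_p(1))$ weak links. The number of strong links is binomial, with relative error $O_p((nd)^{-1/2})$. This is $o_p(\lambda)$ when $\kappa>\kappa^*$. Hence $\psi^0=\psi(\gamma_0,s^0)$. ∎

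### A.2 Validity and Power

**Proof of Theorem 2(i) and (ii).** By Lemma 1, $R(\theta_0)\in\mathcal P(Y)$. So $\widehat Q_n(\theta_0)\le T_n(\theta_0)$, which proves (i).

Lemma 5 and Chebyshev's inequality give
$$\sup_{\theta}P(T_n(\theta)>t)=O(t^{-2}).\tag{8}$$
Let $\Theta_n=\{\theta:\widehat Q_n(\theta)\le\log n\}$. It contains $\widehat{\mathcal C}_n$ for large $n$, and it contains $\theta_0$ with probability tending to one. We prove (ii) for $\Theta_n$. All remainders below are uniform over this set.

For $\theta\in\Theta_n$, there are $r$ and $(n_a)$ that satisfy (4) and (5), with $|r_k-\mu_k|\le\sqrt{1+\mu_k}\,\log n$. For trivial shapes, (4) and Lemma 5 give $\beta=\hat\beta+o_p(1)$. This also holds at $\theta_0$, so $\beta=\beta_0+o_p(1)$. For nontrivial $H\in\mathcal H$, dividing (4) by $M_H(\hat\beta)$ gives the stated bounds on $\hat\tau_H$.

Now let $\kappa>\kappa^*$. Put $s_a=n_a/r_a$ if $|W|\ge2$ and $r_a>0$, and put $s_a=1$ otherwise. By (5) and Lemma 5, $n_a=s_a\mu_a+o_p(d^\ell)$ for all $a$. The equality in (5) then gives
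$$\hat\tau_C=\sum_{W\subseteq C}s_{C,W}\,x_{C,W}(\gamma)+o_p(1).$$
Since $\sqrt{nd}\,\log n=o(d^\ell)$ and $d^\ell=nd\lambda$, the last line of (5) gives
$$S_c=m_c\Lambda(\log\rho+\beta_c)\big(1+\lambda\psi_c(\gamma,s)+o_p(\lambda)\big).$$
Thus $\hat\beta=\beta+\lambda\psi(\gamma,s)+o_p(\lambda)$. If frequencies converge, then $\psi(\gamma,s)-\psi^0$ is within $o_p(1)$ of $\mathcal B$, because $\beta-\beta_0\in\mathcal B$.

So every point of $\Theta_n$ satisfies Definition 2 up to $o_p(1)$. The restrictions are continuous on the compact set of pairs $(\gamma,s)$. Hence, with probability tending to one, every point of $\Theta_n$ has $\gamma$ in any given neighborhood of $\Gamma_I$. ∎

**Proof of Theorem 1(i).** The set $\Gamma_I$ is closed, and $\theta_0\in\Theta_n$ with probability tending to one. So the previous proof gives $\gamma_0\in\Gamma_I$.

For $\gamma\notin\Gamma_I$, let $\mathcal A_n$ be the set of networks with $\widehat Q_n(\beta,\gamma)>\log n$ for all $\beta$. The previous proof gives $P(Y\in\mathcal A_n)\to1$. Under $(\beta,\gamma)$ and any selection, $\mathcal A_n$ has probability $O((\log n)^{-2})$ by Lemma 1 and (8). ∎

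### A.3 The Coupling

Call a motif $h$ *free* if it shares no link with $G$ and is a cluster of $G\cup h$. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$.

**Lemma 6 (Extensions).** *The following holds with overwhelming probability, uniformly over free $h$ with shape in $\mathcal H$. Summing over motifs $C\supsetneq h$ with $|C|\le m_0+\ell$, and over $g\subseteq C\cap G$,*
$$\sum_{C,g}w^{|C\setminus(h\cup g)|}=o(1).$$
*If $h$ is trivial, the part of the sum in which $C$ is not an $\ell$-cycle is $o(\lambda)$. In addition, every agent lies on $o(d)$ short cycles of $G$.*

*Proof.* Choose $\epsilon>0$ with $n^\epsilon\zeta\to0$. Fix $h$ and one of the finitely many patterns $(C,g)$ with $g\subseteq C\setminus h$. Let $N$ count the embeddings of $C$ that fix the agents of $h$ and map $g$ into $G$.

Expand $EN^k$ as a sum over $k$ embeddings. Given the first $k-1$, group the last by the set $g_0\subseteq g$ that it maps onto earlier images of $g$, and put $J=h\cup g_0$. The agents of $J$ have $O_k(1)$ possible images. The remaining agents and links contribute at most $n^{v(C)-v(J)}p^{|g\setminus g_0|}$. By induction,
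$$E\big(w^{|C\setminus(h\cup g)|}N\big)^k=O_k(\nu^k),\qquad\nu=\max_{h\subseteq J\subseteq h\cup g}n^{\chi(C)-\chi(J)}.$$
Markov's inequality with large $k$ shows that, overwhelmingly, $w^{|C\setminus(h\cup g)|}N\le n^\epsilon\nu$ for all $h$ and all patterns.

If $h$ is free, the only patterns that occur are those in which $h$ is a cluster of $h\cup g$. For these, $J$ is a motif only if $J=h$. So $J\ne C$, and Lemma 4 gives $\nu\le\lambda$. If $h$ is trivial, the exception in Lemma 4 requires $C$ to be an $\ell$-cycle. In all other cases $\nu\le\lambda\zeta$. This proves the first two claims.

For the last claim, apply the same moment bound to short cycles through a fixed agent. The case $g_0=\emptyset$ contributes $O(d\lambda)$, and every other case contributes $O(1)$ by Lemma 4. So the count is overwhelmingly at most $n^\epsilon d\zeta=o(d)$. ∎

A *menu* for a motif is a nonempty set of its subgraphs. A *menu rule* $\sigma$ gives a distribution $\sigma(\cdot\mid h)$ over menus for each motif $h$ with shape in $\mathcal H$. It must be invariant under type-preserving relabeling, and it may depend on $n$.

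Given $G$, draw menus independently for its clusters, giving the menu $\{\emptyset\}$ to clusters outside $\mathcal H$. Let $\omega$ denote $G$ together with its menus. Let $\mathcal M(\omega)$ be the set of graphs obtained by choosing one item from each menu.

**Lemma 7 (Coupling).** *Let $\sigma_0$ offer menus with one item, and let $\sigma_1$ offer menus with at most two. Let $\Delta(m\mid h)$ be the probability that a uniform choice from a $\sigma_1$-menu for $h$ equals $m$, minus $\sigma_0(\{m\}\mid h)$. Suppose that for some constant $\eta>0$:*

*(A) $\sigma_0(\{h\}\mid h)\ge\eta$ and $\sigma_1(\{h\}\mid h)\ge\eta$ for all $h$.*

*(B) $\sigma_1(\{\emptyset,h\}\mid h)\ge\eta$ for nontrivial $h$, and $\sigma_1(\{e,C\}\mid C)\ge\eta$ for every link $e$ of every $\ell$-cycle $C$.*

*(C) $\Delta(h\mid h)=o(1)$ for nontrivial $h$, and for every dyad $e$,*
$$\Delta(e\mid e)+w^{\ell-1}\sum_{\ell\text{-cycles }C\ni e}\ \sum_{m\ni e}\Delta(m\mid C)=o(\lambda).$$

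*Then the single graph $Y_0$ generated by $\sigma_0$ and the set $\mathcal M_1$ generated by $\sigma_1$ can be coupled so that $P(Y_0\in\mathcal M_1)\to1$.*

*Proof.* We use the finite form of Strassen's (1965) theorem, which follows from max-flow min-cut. For a random point $Y_0$ and a random subset $\mathcal M_1$ of a finite set, the minimum of $P(Y_0\notin\mathcal M_1)$ over couplings equals
$$\max_{\mathcal A}\big[P(Y_0\in\mathcal A)-P(\mathcal M_1\cap\mathcal A\ne\emptyset)\big].$$

Fix a set of graphs $\mathcal A$, and let $F(\omega)=\mathbf 1\{\mathcal M(\omega)\cap\mathcal A\ne\emptyset\}$. Let $E_t$ denote expectation under $\sigma_t=(1-t)\sigma_0+t\sigma_1$. It suffices to prove
$$\frac{d}{dt}E_tF\ge-o(1)\quad\text{uniformly in } t\in[0,1] \text{ and } \mathcal A.\tag{9}$$
Sums over $h$ and $C$ below run over motifs with shapes in $\mathcal H$.

*Step 1: the derivative.* For a graph $m$, define the effect of adding it by
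$$D_m(\omega)=\max_{y\in\mathcal M(\omega)}\mathbf 1\{y\cup m\in\mathcal A\}-F(\omega).$$
Deleting a cluster $C$ is a bijection from graphs in which $C$ is a cluster to graphs in which $C$ is free. It divides the probability by $w^{|C|}$ and leaves the other clusters unchanged. Since $\sigma_1-\sigma_0$ has total mass zero, differentiating one cluster at a time gives
$$\frac{d}{dt}E_tF=\sum_Cw^{|C|}\sum_{\text{menus }\mathfrak m}(\sigma_1-\sigma_0)(\mathfrak m\mid C)\ E_t\Big[\mathbf 1\{C\text{ free}\}\max_{m\in\mathfrak m}D_m\Big].$$
Now use $\max(x,x')=\frac12(x+x')+\frac12|x-x'|$ together with (B). This yields
$$\frac{d}{dt}E_tF\ge\frac\eta2\,\mathcal G+\mathcal R,\tag{10}$$
where the gain from open choices and the remainder are
$$\begin{aligned}\mathcal G&=\sum_{h\text{ nontrivial}}w^{|h|}E_t\big[\mathbf 1\{h\text{ free}\}|D_h|\big]+\sum_{\ell\text{-cycles }C}\ \sum_{e\in C}w^{\ell}E_t\big[\mathbf 1\{C\text{ free}\}|D_C-D_e|\big],\\ \mathcal R&=\sum_C\sum_{m\subseteq C}w^{|C|}\Delta(m\mid C)\,E_t\big[\mathbf 1\{C\text{ free}\}D_m\big].\end{aligned}$$
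We show that $|\mathcal R|\le o(1)\,\mathcal G+o(1)$.

*Step 2: one cluster at a time.* Call a cluster $h$ of $\omega$ *active* if its menu is $\{h\}$. For free $h$, let $\omega+h$ be $\omega$ with $h$ added as an active cluster.

Let $C$ be free, and let $h_1,\dots,h_k$ be the clusters of $m\subseteq C$, in any order. Every short cycle of $G\cup m$ lies in $G$ or in a single $h_j$. So the $h_j$ can be added successively, and
$$D_m(\omega)=\sum_{i=1}^kD_{h_i}(\omega+h_1+\dots+h_{i-1}).$$
Adding $h_j$ multiplies the probability of a configuration by $w^{|h_j|}\sigma_t(\{h_j\}\mid h_j)$. Average over the $k!$ orders and change variables in each term. This gives the exact identity
$$\mathcal R=\sum_hw^{|h|}E_t\big[\mathbf 1\{h\text{ free}\}\,D_h\,K_h\big],\tag{11}$$
with
$$K_h(\omega)=\sum\frac{\Delta(m\mid C)}{k!}\,\frac{w^{|C\setminus(h\cup g)|}}{\prod_{j<i}\sigma_t(\{h_j\}\mid h_j)}\,\mathbf 1\{h_1,\dots,h_{i-1}\text{ active},\ C\text{ free in }\omega-g\}.$$
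The sum is over $C$, over $m\subseteq C$, and over orderings of the clusters of $m$ in which $h$ appears, in position $i$. Here $g=h_1\cup\dots\cup h_{i-1}$, and $\omega-g$ is $\omega$ with those clusters deleted. The weights $K_h$ do not depend on $\mathcal A$.

*Step 3: a good event.* Let $\mathcal E$ be the event on which Lemma 6 holds and every agent has
$$(1+o(1))\,n\pi_z\,p\,\sigma_t(\{e'\}\mid e')$$
active trivial links to agents of each type $z$, where $e'$ is any dyad of the relevant cell. Only $o(d)$ links at an agent lie on short cycles. Chernoff's bound, applied first to $G$ and then to the menus, therefore shows that $\mathcal E$ is overwhelming, uniformly in $t$. Since $|D_h|\le1$ and $\sum_hw^{|h|}|K_h|$ is polynomially bounded by (A), the complement of $\mathcal E$ contributes $o(1)$ to (11).

*Step 4: nontrivial motifs.* Work on $\mathcal E$, and let $h$ be free and nontrivial. The term of $K_h$ with $C=h$ equals $\Delta(h\mid h)=o(1)$. The other terms total $o(1)$ by (A) and Lemma 6. So these motifs contribute at most $o(1)\,\mathcal G$ to (11) in absolute value.

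*Step 5: single links.* Work on $\mathcal E$, and let $e$ be free. We claim that $K_e=o(\lambda)$. The term with $C=e$ is $\Delta(e\mid e)$. By Lemma 6, the other terms in which $C$ is not an $\ell$-cycle total $o(\lambda)$.

For $\ell$-cycles, fix the types along the cycle, the positions of $m$, and the ordering. Since $e$ is a cluster of $m$, we have $m\ne C$. So all clusters of $m$ are trivial, and $g$ omits some link of $C\setminus e$.

Place the agents one at a time, moving from the two ends of $e$ toward that omitted link. By the definition of $\mathcal E$, the share of cycles with these types in which every link of $g$ is active is
$$(1+o(1))\prod_{e'\in g}p\,\sigma_t(\{e'\}\mid e').$$
Such a cycle can fail to be free in $\omega-g$ in two ways.

- A link $e''\in C\setminus(e\cup g)$ belongs to $G$. By Lemma 6 applied to $(C,g\cup e'')$, the weights $w^{|C\setminus(e\cup g)|}$ of these cycles total $o(w)$, which is $o(\lambda)$.
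- A short cycle $Q\subseteq G\cup C$ meets both $C$ and $G\setminus C$. By Lemma 6 applied to $(C\cup Q,\ g\cup(Q\setminus C))$, the weights of these cycles total $o(\lambda)$.

Now sum over patterns and orderings, using $p/w\to1$ and $w^{\ell-1}n^{\ell-2}\asymp\lambda$. We obtain
$$K_e=\Delta(e\mid e)+w^{\ell-1}\sum_{\ell\text{-cycles }C\ni e}\ \sum_{m\ni e,\ m\ne C}\Delta(m\mid C)+o(\lambda).$$
Both parts of (C) together show that this is $o(\lambda)$.

The case $g=\emptyset$ of the same count shows that $e$ lies on at least $n^{\ell-2}/2$ free $\ell$-cycles. For each of them, $|D_e|\le|D_C-D_e|+|D_C|$. Therefore
$$\lambda w|D_e|\le O(1)\sum_{\text{free }\ell\text{-cycles }C\ni e}w^\ell\big(|D_C-D_e|+|D_C|\big).$$
So single links also contribute at most $o(1)\,\mathcal G$ to (11).

Steps 3–5 and (10) give $\frac{d}{dt}E_tF\ge(\eta/2-o(1))\,\mathcal G-o(1)$, which proves (9). ∎

### A.4 Sharpness

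**Proof of Theorem 1(ii).** Let $\sigma_0$ be the true rule, with the shocks integrated out given $G$. By Lemma 2, the graph $Y_0$ that it generates equals $Y$ with probability tending to one. Take $s^0$ from the proof of Lemma 3, and write $\psi^0=\psi(\gamma_0,s^0)$ for every $\kappa$.

*The alternative.* Give each optional motif of shape $H$ the target share
$$s=\frac{\tau_H-L_H(\gamma)}{U_H(\gamma)-L_H(\gamma)}\in(0,1).$$
When $\kappa>\kappa^*$, use the interior profile from (b) for $\ell$-cycles instead. In either case the $\ell$-cycles have an interior profile $s$. Set
$$\beta_n=\beta_0+\lambda\big(\psi^0-\psi(\gamma,s)\big).$$

Choose $\eta_0>0$ smaller than every target share and its complement. At $(\beta_n,\gamma)$, let $\underline y$ be the least local equilibrium on a cluster $h$. It equals $h$ exactly when $h$ is compulsory. If $h$ is not optional, offer the menu $\{\underline y\}$. If $h$ is optional, offer
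$$\{h\},\qquad\{\underline y\},\qquad\{\underline y,h\}$$
with probabilities $s-\eta_0$, $1-s-\eta_0$ and $2\eta_0$. Every item offered is a local equilibrium. Integrating out the shocks given $G$ defines $\sigma_1$.

*Conditions (A) and (B).* With probability bounded away from zero, all links of $h$ are strong, and then both rules offer $\{h\}$. This gives (A).

By strict complementarity, a nontrivial $h$ is sustainable with all links weak with probability bounded away from zero, and then $\underline y=\emptyset$. Likewise, with probability bounded away from zero, an $\ell$-cycle is sustainable with $e$ as its only strong link, and then $\underline y=e$. This gives (B).

*Condition (C).* The target shares make the probability that a uniform choice yields $h$ converge to the limit in (7). So $\Delta(h\mid h)=o(1)$. For a dyad $e$ in cell $c$,
$$\Delta(e\mid e)=\frac{\Lambda(\log\rho+\beta_{n,c})-\Lambda(\log\rho+\beta_{0,c})}{p}=\exp(\beta_{0,c}-b)\,\lambda\big(\psi^0_c-\psi_c(\gamma,s)\big)+o(\lambda).$$
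On an $\ell$-cycle $C$, the link $e$ is present either when it is strong, or when it is weak and all of $C$ forms. Hence
$$\sum_{m\ni e}\Delta(m\mid C)=\prod_{e'\in C}\exp(\beta_{0,e'}-b)\sum_{W\ni e}\big(s_{C,W}\,x_{C,W}(\gamma)-s^0_{C,W}\,x_{C,W}(\gamma_0)\big)+o(1).$$
Multiplying by $w^{\ell-1}$ and summing over $C\ni e$ gives $\exp(\beta_{0,c}-b)\lambda(\psi_c(\gamma,s)-\psi_c^0)+o(\lambda)$. This cancels $\Delta(e\mid e)$, which proves (C).

*The selection.* Given the shocks, draw the menus. Then draw a graph from its conditional law given $\mathcal M_1$ under the coupling of Lemma 7. This graph has the law of $Y_0$, and it belongs to $\mathcal M_1$ with probability tending to one. On the event in Lemma 2, every member of $\mathcal M_1$ is an equilibrium at $(\beta_n,\gamma)$.

Select the drawn graph when both events occur, and select the least equilibrium otherwise. The resulting law is within $o(1)$ of that of $Y$. If $\kappa>\kappa^*$, then $\beta_n\in\mathcal B$ by (b), and the proof is complete.

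*The case $\kappa<\kappa^*$.* Here $\beta_n$ may lie outside $\mathcal B$, so we replace it by $\beta_0$. Written in terms of $u$, the game does not involve $\beta$. The drawn graph and the two events depend on the shocks only through the censored variables $\min\{u_e,\exp(b-\beta_{n,e})\}$.

By (6), the laws of one censored variable under $\beta_n$ and under $\beta_0$ are at squared Hellinger distance $O(\rho\lambda^2)$. The laws of the arrays are therefore at squared Hellinger distance
$$O(n^2\rho\lambda^2)=O(d^{2\ell-1}/n)=o(1).$$
Applying the same selection, as a function of $u$, at $(\beta_0,\gamma)$ thus changes the law of the network by $o(1)$. ∎

**Proof of Theorem 2(iii).** The confidence set covers $\gamma$ with probability at least $1-\alpha$ under the selection in Theorem 1(ii). Passing to the law of $Y$ changes this probability by $o(1)$. ∎

**Proof of Corollary 1.** We first record a monotonicity property that holds for any $\phi$. Let $\gamma$ and $\tilde\gamma$ be complementary, with $\phi_e(y)'\gamma\le\phi_e(y)'\tilde\gamma$ for all $e$ and $y$. Then the regions (2) and (3) expand from $\gamma$ to $\tilde\gamma$. If the inequality is strict at $y=H$ for some $e\in H$, both volumes increase strictly. Indeed, both regions gain the box in which all other links are strong and $u_e$ lies between the two thresholds.

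For path counts, let $t_k$ be the number of $k$-cycles in $H$. Each is counted once by each of its $k$ links, so $U_H(\gamma)=\prod_k\exp(k\gamma_kt_k)$. We claim that
$$L_H(\gamma)\le\prod_k\big(1+k(\mathrm e^{\gamma_k}-1)\big)^{t_k}.\tag{12}$$

An ordering in (3) assigns each short cycle to its last link. Its box is the unit cube, stretched by $\mathrm e^{\gamma_k}$ in coordinate $e$ for each $k$-cycle assigned to $e$. We bound $L_H$ by the volume of the union of these boxes over all assignments of cycles to their links.

Build this union one cycle at a time. A new $k$-cycle replaces the current region by the union of $k$ stretched copies. Each copy contains the current region and has $\mathrm e^{\gamma_k}$ times its volume. The volume therefore grows by a factor of at most $1+k(\mathrm e^{\gamma_k}-1)$, which proves (12).

Condition (b) is absent or redundant, and condition (a) for cycles confines $\Gamma_I$ to the stated box. The box has nonempty interior because $1+kx<(1+x)^k$ for $x>0$. Now take $\gamma$ in the box.

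Under the least equilibrium, $\tau_H=L_H(\gamma_0)$, and $\gamma_0$ is the upper corner of the box. By monotonicity and (12),
$$L_H(\gamma)\le\tau_H\le\prod_k\tau_k^{t_k}\le U_H(\gamma).$$
Under the greatest equilibrium in $G$, $\tau_H=U_H(\gamma_0)$, and $\gamma_0$ is the lower corner. By (12) and monotonicity,
$$L_H(\gamma)\le\prod_k\tau_k^{t_k}=\tau_H\le U_H(\gamma).$$
In the interior of the box, $\gamma$ is strictly complementary, and the first and last inequalities of each chain are strict for every nontrivial $H$. ∎

## References

Aizenman, M. and G. Grimmett (1991): "Strict Monotonicity for Critical Points in Percolation and Ferromagnetic Models," *Journal of Statistical Physics*, 63, 817–835.

Artstein, Z. (1983): "Distributions of Random Sets and Random Selections," *Israel Journal of Mathematics*, 46, 313–324.

Beresteanu, A., I. Molchanov, and F. Molinari (2011): "Sharp Identification Regions in Models With Convex Moment Predictions," *Econometrica*, 79, 1785–1821.

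Bresler, G., C. Guo, and Y. Polyanskiy (2023): "Algorithmic Decorrelation and Planted Clique in Dependent Random Graphs: The Case of Extra Triangles," arXiv:2305.09995.

Chandrasekhar, A. G. and M. O. Jackson (2016): "A Network Formation Model Based on Subgraphs," arXiv:1611.07658.

Ciliberto, F. and E. Tamer (2009): "Market Structure and Multiple Equilibria in Airline Markets," *Econometrica*, 77, 1791–1828.

de Paula, Á., S. Richards-Shubik, and E. Tamer (2018): "Identifying Preferences in Networks With Bounded Degree," *Econometrica*, 86, 263–288.

Dufour, J.-M. (2006): "Monte Carlo Tests With Nuisance Parameters: A General Approach to Finite-Sample Inference and Nonstandard Asymptotics," *Journal of Econometrics*, 133, 443–477.

Galichon, A. and M. Henry (2011): "Set Identification in Models With Multiple Equilibria," *Review of Economic Studies*, 78, 1264–1298.

Gao, W. Y. and M. Li (2026): "Single-Network Finite-Sample Inference in Strategic Network Formation Models," arXiv:2607.27505.

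Gao, W. Y., M. Li, and Z. Xu (2026): "Tractable Identification of Strategic Network Formation Models With Unobserved Heterogeneity," arXiv:2603.08634.

Heckel, A. (2018): "Random Triangles in Random Graphs," arXiv:1802.08472.

Kaido, H. and Y. Zhang (2025): "Universal Inference for Incomplete Discrete Choice Models," arXiv:2501.17973.

Leung, M. P. and H. R. Moon (2026): "Normal Approximation in Large Network Models," *Review of Economic Studies*, forthcoming.

Li, L. and M. Henry (2026): "Finite Sample Inference in Incomplete Models," arXiv:2204.00473.

Menzel, K. (2026): "Strategic Network Formation With Many Agents," *Journal of Econometrics*, 253, 106174.

Miyauchi, Y. (2016): "Structural Estimation of Pairwise Stable Networks With Nonnegative Externality," *Journal of Econometrics*, 195, 224–235.

Pelican, A. and B. S. Graham (2022): "An Optimal Test for Strategic Interaction in Social and Economic Network Formation Between Heterogeneous Agents," arXiv:2009.00212.

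Sheng, S. (2020): "A Structural Econometric Analysis of Network Formation Games Through Subnetworks," *Econometrica*, 88, 1829–1858.

Spencer, J. (1990): "Counting Extensions," *Journal of Combinatorial Theory, Series A*, 55, 247–255.

Strassen, V. (1965): "The Existence of Probability Measures With Given Marginals," *Annals of Mathematical Statistics*, 36, 423–439.

Tamer, E. (2003): "Incomplete Simultaneous Discrete Response Model With Multiple Equilibria," *Review of Economic Studies*, 70, 147–165.
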